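\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,algorithm,algpseudocode,braket}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Beyond Quadratic Quantum Speedups for Delay Tail Probabilities\\ in Reversibly Modulated Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum Amplitude Estimation (QAE) lowers the cost of estimating a delay tail probability $p$ from order $p^{-1}$ to order $p^{-1/2}$. We show that a much larger gain is possible when the increments of the queue are a bounded integer function of a reversible Markov chain, given coherent access to the transitions and stationary law of the chain.

Write the steady-state tail at threshold $d$ as $p=c_de^{-\theta^*d}$, where the decay rate $\theta^*$ is bounded but unknown. Given a truncation horizon $M$ and a lower bound $c\ge e^{-d}$ on the prefactor $c_d$, our algorithm attains relative error $\eps$ with $\tilde O(M^6/(\eps\sqrt c))$ queries, regardless of the number of states. This is polylogarithmic in $1/p$ whenever $M$, $1/c$ and $1/\eps$ are. We construct such queues on which every classical algorithm needs $\exp((\log 1/p)^{1/4-o(1)})$ queries, even if a query returns a whole row of the transition matrix. In the query model, the speedup is therefore superpolynomial against all forms of importance sampling and splitting. We also show that the exponent of $c$ is optimal, and that without reversibility $p^{-1/2+o(1)}$ quantum queries can be necessary. With weaker dependence on $M$, the method extends to a fixed number of queues: it covers end-to-end delay in acyclic fork--join networks, and the finite-horizon Euclidean backlog under MaxWeight scheduling and Join-the-Shortest-Queue (JSQ) routing.
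\end{abstract}

\section{Introduction}

Reliability targets in communication networks are often stated as very small probabilities of missing a deadline. Verifying a target $p$ by plain Monte Carlo takes about $1/p$ samples. Srikant~\cite{srikant} showed how to turn a truncated queueing simulation into a fixed-depth quantum circuit, so that QAE~\cite{bhmt} can be applied to reduce this number to about $p^{-1/2}$.

Plain Monte Carlo, however, is not the strongest classical competitor. When a good change of measure is available, importance sampling costs only a power of $\log(1/p)$ and is far better than QAE. The case made in~\cite{srikant} is that good changes of measure are hard to find for complex models. This leaves two questions. Can a quantum computer match the efficiency of importance sampling without being given the change of measure? And are there queues on which no classical method can do the same?

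We answer both questions positively for queues driven by a reversible Markov chain, which we call the \emph{environment}. Reversible environments include superpositions of on--off sources, birth--death fading models, and the Glauber dynamics of CSMA networks~\cite{qcsma}. Their state spaces are typically exponential in the size of the system. The tail probability can be written as
\[
p_d=c_d\,e^{-\theta^*d},
\]
where $e^{-\theta^*d}$ is the effective bandwidth approximation and $c_d$ is the factor by which that approximation is wrong. QAE pays the inverse square root of both factors. Our algorithm pays only for $c_d$, apart from a polynomial in the truncation horizon $M$. As in~\cite{srikant}, this horizon is logarithmic in $1/p_d$ at a fixed stability margin.

Our results are the following. Throughout, increments are bounded integers, $\theta^*$ is bounded, and the algorithm has coherent access to the environment (Assumption~\ref{ass:access}).
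\begin{itemize}
\item \textit{Removing the exponential factor.} Given $M$ and a bound $c$ with $e^{-d}\le c\le c_d$, we estimate $p_d$ to relative error $\eps$ with $\tilde O(M^6/(\eps\sqrt c))$ queries (Theorem~\ref{thm:main}). The algorithm is given neither $\theta^*$ nor an eigenfunction, and no spectral gap is assumed.
\item \textit{Networks with a fixed number of queues.} For $\eps,c\ge e^{-M}$, the steady-state delay tail of a tandem or acyclic fork--join network costs $e^{O(\log^2M)}/(\eps c)$ queries. Under MaxWeight or JSQ, the tail of the Euclidean norm of the queue lengths at time $M$ costs $e^{O(M^{2/3}\log^2M)}/(\eps c)$ queries (Theorem~\ref{thm:net}).
\item \textit{A separation from every classical method.} There are lightly loaded queues, with environments that regenerate every two steps on average, for which our algorithm uses $\mathrm{polylog}(1/p_d)$ queries and every classical algorithm needs $\exp((\log1/p_d)^{1/4-o(1)})$ (Theorem~\ref{thm:classical}).
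\item \textit{Necessity of the hypotheses.} The exponent in $c^{-1/2}$ cannot be improved. Without reversibility, $p_d^{-1/2}$ is optimal up to logarithms even when $1/c_d=O(\log1/p_d)$ (Theorem~\ref{thm:limits}).
\end{itemize}

These are asymptotic statements about queries on a fault-tolerant machine. We have not optimized the power of $M$, and we do not claim a practical advantage at a particular target such as $10^{-9}$.

\subsection{The Challenge: Tilting Without an Eigenfunction}

Let $P$ be the transition matrix of the environment and $r(y)$ the increment of the queue in state $y$. The tilted matrix $P(x,y)e^{\theta^*r(y)}$ has spectral radius one, but its rows do not sum to one. Classical importance sampling repairs this with the Perron eigenfunction $h$ and simulates the chain $P(x,y)e^{\theta^*r(y)}h(y)/h(x)$. Finding $h$ is an eigenvalue problem on the entire state space.

A quantum circuit does not need the rows to sum to one. It needs the Euclidean operator norm to be at most one. For a reversible chain, the symmetrized tilted matrix has norm equal to its spectral radius, so it can be applied many times with little loss and with no knowledge of $h$. The circuit must let different trajectories interfere, and so, unlike the circuit in~\cite{srikant}, it keeps no record of the trajectory.

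\subsection{Related Work}

\textit{Rare-Event Simulation.}
The decay rate $\theta^*$ and the associated change of measure are classical~\cite{asmussen,chang,glynnwhitt}. For a fixed environment, $c_d$ is bounded away from zero as $d$ grows. It can be exponentially small in the number of multiplexed sources~\cite{clw}, and our algorithm does pay for that part of the rarity. The decay rates used in Section~\ref{sec:net} are those suggested by large deviations analyses of tandem queues~\cite{ganesh} and of drift-minimizing schedulers~\cite{venkat}.

\textit{Quantum Rare-Event Estimation.}
Besides~\cite{srikant}, recent work gives quadratic query speedups for sampling rare events~\cite{guo} and for normalized Feynman--Kac functionals~\cite{neuman}. The reaction-rate algorithm of~\cite{kharazi} targets additive error, and~\cite{agha} studies savings in memory. We are not aware of an earlier superpolynomial speedup for estimating steady-state tail probabilities of queues.

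\textit{Quantum Linear Algebra.}
We use Szegedy's walk~\cite{szegedy} and uniform singular value amplification~\cite{gslw,lowchuang}. The idea of amplifying after every step of a long matrix product is due to Fang, Lin and Tong~\cite{flt}. What we add is an exact representation of the tail by such products, a reflection argument that yields $c^{-1/2}$, and a search for the tilt that never passes $\theta^*$.

\textit{Separations Without a Sign Problem.}
Hastings~\cite{hastings} and Gily\'en, Hastings and Vazirani~\cite{ghv} proved oracle separations for nonnegative matrices by attaching trees that mislead classical exploration but barely change the spectrum. Hamoudi, Le Borgne and Sridhara~\cite{hls} extended this to guided ground-state problems. Our hard instances follow that plan, including the layered graph of~\cite{ghv}. We use trees with random expiry depths, and we embed the graph in a stable queue so that the hidden quantity is a tail probability with a large prefactor.

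\subsection{Organization of the Paper}
Section~\ref{sec:single} develops the algorithm for one queue, and Section~\ref{sec:net} treats networks. Section~\ref{sec:lower} proves the classical and quantum lower bounds. Section~\ref{sec:conc} lists open questions.

\section{Waiting Time Tail Estimation in Markov-Modulated Queues}\label{sec:single}

Let $(X_n)_{n\in\mathbb Z}$ be a stationary irreducible Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and stationary law $\pi$. Let $r:\mathcal X\to\{-R,\dots,R\}$ satisfy $\E\, r(X_0)<0$, and consider the Lindley recursion
\[
W_n=(W_{n-1}+r(X_n))^+ .
\]
Here $r$ may be a service time minus an inter-arrival time, or the arrivals minus the service capacity in a slot. Independent noise can be included in $X_n$ without affecting reversibility. Let $W$ have the stationary law, and put $p_a=\Pr(W\ge a)$, so that $p_a=1$ for $a\le0$. Put $S_n=r(X_1)+\dots+r(X_n)$.

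Let $\lambda(\theta)$ be the Perron root of the matrix $P(x,y)e^{\theta r(y)}$. The function $\log\lambda$ is convex, vanishes at zero, and has negative slope there.

\begin{assumption}\label{ass:rev}
The environment is reversible, and $\lambda(\theta^*)=1$ for some $\theta^*\in(0,\bar\theta]$, where $\bar\theta$ is known.
\end{assumption}

Constants, including those in $O(\cdot)$, may depend on $R$ and $\bar\theta$ but on nothing else about the environment. By reversibility, $W$ has the law of $\sup_{n\ge0}S_n$. It is well known that $d^{-1}\log p_d\to-\theta^*$~\cite{glynnwhitt}. We define the \emph{prefactor} by $c_d=p_de^{\theta^*d}$.

Define
\[
D(x,y)=\sqrt{P(x,y)P(y,x)},\qquad E_\theta=\mathrm{diag}(e^{\theta r(x)/2}),\qquad A_\theta=E_\theta DE_\theta,
\]
and $\ket\pi=\sum_x\sqrt{\pi(x)}\ket x$. Reversibility gives $D(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y)$, and hence
\begin{equation}\label{eq:path}
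\Pr(X_1=x_1,\dots,X_n=x_n)=\sqrt{\pi(x_1)}\,D(x_1,x_2)\cdots D(x_{n-1},x_n)\sqrt{\pi(x_n)}.
\end{equation}
The matrix $A_\theta$ is symmetric and similar to the tilted matrix. Therefore
\begin{equation}\label{eq:contract}
\|A_\theta\|=\lambda(\theta)\le1\qquad(0\le\theta\le\theta^*).
\end{equation}

\begin{assumption}[Access]\label{ass:access}
We can apply unitaries, together with their inverses and controlled versions, that act as
\[
\ket0\mapsto\ket\pi,\qquad \ket x\ket0\mapsto\ket x\sum_y\sqrt{P(x,y)}\ket y,\qquad \ket x\ket0\mapsto\ket x\ket{r(x)}.
\]
Each application is one query.
\end{assumption}

This is the usual quantum walk model, and it asks for more than a seeded simulator. The second unitary is available whenever a program returns the row $P(x,\cdot)$: compute the row, prepare the superposition, and erase the row. The first is elementary when $\pi$ is uniform or a product measure, and is a real requirement otherwise.

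\subsection{Truncation and Quantum Implementation}

Fix an integer $d\ge4R$ and an accuracy $\eps\in(0,1)$. Call a horizon $M$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{n>M}\Pr(S_n>0)\le\eps p_d/10 .
\end{equation}
By~\eqref{eq:path}, for $\theta\ge0$,
\begin{equation}\label{eq:chernoff}
\E\, e^{\theta S_n}=\bra\pi E_\theta A_\theta^{n-1}E_\theta\ket\pi\le e^{\theta R}\lambda(\theta)^{n-1}.
\end{equation}
Define the stability margin $\beta=-\log\min_\theta\lambda(\theta)>0$. Then $M$ is admissible as soon as
\begin{equation}\label{eq:M}
M\ge\frac1\beta\log\frac{10e^{\bar\theta R}}{(1-e^{-\beta})\,\eps p_d}.
\end{equation}
This has the same form as the horizon in~\cite{srikant}. If $c\le c_d$, one may replace $p_d$ here by the known lower bound $ce^{-\bar\theta d}$. Every admissible $M$ satisfies $d\le RM$, since level $d$ must be reachable within $M$ steps.

We cut an overflow trajectory near its middle. Let $k=\lceil(d+R)/2\rceil$ and $\sigma=\min\{n:S_n\ge k\}$. Note that $k\le3d/4$ and $k+R\le d$. For $a\ge k$, define vectors supported on the levels $k\le s<k+R$ by
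\begin{align*}
f(s,x)&=\Pr(\sigma\le M,\ S_\sigma=s,\ X_\sigma=x)\big/\sqrt{\pi(x)},\\
g_a(s,x)&=\sqrt{\pi(x)}\,\Pr\Big(\max_{0\le n\le M}S_n\ge a-s\ \Big|\ X_0=x\Big).
\end{align*}
By the strong Markov property, $\langle f,g_a\rangle$ is the probability that $\sigma\le M$ and that level $a$ is reached within $M$ further steps. This event contains $\{\max_{n\le M}S_n\ge a\}$. So for admissible $M$,
\begin{equation}\label{eq:inner}
p_a-\eps p_d/10\le\langle f,g_a\rangle\le p_a .
\end{equation}

A circuit \emph{encodes} a matrix $B$ if $B$ is the block of its unitary in which all ancillas start and end at zero. Vectors and scalars are special cases. Products, adjoints and averages of encoded matrices can be encoded in the standard way, as can computable diagonal matrices with entries in $[0,1]$~\cite{gslw}. We need two known results.

\begin{theorem}[{\cite[Theorem 30]{gslw}; \cite{bhmt}}]\label{thm:tools}
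Let $\zeta,\eta,\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Suppose a circuit encodes $B$, and $\gamma>1$ satisfies $\gamma\|B\|\le1-\zeta$. Then a matrix within $\eta$ of $\gamma B$ in norm can be encoded with $O(\gamma\zeta^{-1}\log(\gamma/\eta))$ uses of the circuit and its inverse.
\item[(b)] An encoded real scalar can be estimated within $\eta$, with probability at least $1-\delta$, by $O(\eta^{-1}\log(1/\delta))$ controlled uses of the circuit and its inverse.
\end{enumerate}
\end{theorem}

The next lemma is the source of the speedup. It magnifies $f$ and $g_d$ by an exponential factor at polynomial cost.

\begin{lemma}\label{lem:encode}
There is a constant $C_1$ such that, given an integer $j\le\theta^*d$, the vectors $e^{j/2}f/(C_1M)$ and $e^{j/2}g_d/(C_1M)$ can be encoded within $\eta$ using $O(M^2\log(M/\eta))$ queries.
\end{lemma}

\begin{proof}
Put $\theta=\max(j,0)/d\in[0,\theta^*]$, and write $A=A_\theta$ and $E=E_\theta$.

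\textit{Step 1: One tilted transition.}
If $V$ is the second unitary in Assumption~\ref{ass:access}, then $V^\dagger\,\mathrm{SWAP}\,V$ encodes $D$. Multiplying by diagonal matrices, we encode $A/(4e^{\bar\theta R})$ with $O(1)$ queries. Let $\alpha=1-1/(M+2)$. By~\eqref{eq:contract} and Theorem~\ref{thm:tools}(a), we can encode $\alpha A$ within $\eta/M$ using $O(M\log(M/\eta))$ queries.

\textit{Step 2: First passage as a matrix product.}
Add a level register, and let $U\ket{s,x}=\ket{s+r(x),x}$. Levels are stored modulo a number of order $M$ large enough that no wraparound occurs, so $U$ is unitary. Let $\Pi_a$ project onto the levels $s<a$, and let
\[
\Lambda_a=\mathrm{diag}\big(1_{s\ge a}\,e^{-\theta(s-a)}\big),\qquad
\Lambda'=\mathrm{diag}\big(1_{k\le s<k+R}\,e^{\theta(s-k)}\big).
\]
Then
\begin{align}
e^{\theta k}f&=\sum_{n=1}^M\Lambda_kEU(A\Pi_kU)^{n-1}E\ket{0,\pi},\label{eq:f}\\
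e^{\theta(d-k)}g_d^{\mathsf T}&=\sum_{n=1}^M\ \sum_{s=d}^{d+R-1}\bra{s,\pi}\Lambda_dEUA(\Pi_dUA)^{n-1}E^{-1}\Lambda'.\label{eq:g}
\end{align}
To check these identities, expand the $n$th term over trajectories. The projectors retain exactly the trajectories whose first passage occurs at step $n$. The powers of $E$, including those inside $A$, multiply to $e^{\theta S_n}$. The matrices $\Lambda$ and $\Lambda'$ turn this weight into the constant on the left. The remaining factors give the stated probabilities by~\eqref{eq:path}. There is no term $n=0$ in~\eqref{eq:g} because $k+R\le d$.

\textit{Step 3: Summation.}
Use $\alpha A$ in place of $A$, and damp each term so that its total power of $\alpha$ is $\alpha^M\ge1/e$. The factors outside the repeated products have constant norm and are encoded after a constant rescaling. Average over $n$ with a control register. All terms can share one sequence of at most $M$ copies of $\alpha A$, each switched on or off according to $n$. This encodes~\eqref{eq:f} and~\eqref{eq:g}, divided by a known quantity of order $M$, at the stated cost. Finally $|k-d/2|\le R$, so a further known damping gives the vectors in the statement.
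\end{proof}

\subsection{Quantifying the Size of the Two Halves}

Estimating $\langle f,g_d\rangle$ directly from Lemma~\ref{lem:encode} would cost order $1/c_d$. To obtain a square root, we show that each half has norm about $\sqrt{p_d}$. The reason is that a half trajectory, joined to an independent time-reversed copy, is nearly a full overflow trajectory.

\begin{lemma}[Reflection]\label{lem:reflect}
If $M$ is admissible and $c_d\ge e^{-d}$, then $\|f\|$ and $\|g_d\|$ are $O(M^2\sqrt{p_d})$.
\end{lemma}

\begin{proof}
Given $X_0$, the past and the future of the environment are independent and have the same law.

\textit{Step 1: Doubling.}
We have
\[
\sum_sf(s,x)\le\sqrt{\pi(x)}\sum_{n=1}^M\Pr(S_n\ge k\mid X_n=x).
\]
Square this and sum over $x$. The $(n,n')$ term is the probability that both $\sum_{t=-n+1}^0r(X_t)$ and $\sum_{t=0}^{n'-1}r(X_t)$ are at least $k$. On that event, the sum over $-n<t<n'$ is at least $2k-R\ge d$. Hence
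\begin{equation}\label{eq:fnorm}
\|f\|^2\le M^2p_d .
\end{equation}
Similarly, $\sum_xg_a(s,x)^2$ is the probability that the partial sums on both sides of time zero reach $a-s$ within $M$ steps. On that event, some interval starting in $\{-M,\dots,0\}$ has sum at least $2(a-s)-R\ge2(a-k)-3R$. Take a union bound over the starting point and use $2k\le d+2R$. For $0\le i\le d-k$ this gives
\begin{equation}\label{eq:gnorm}
\|g_{d-i}\|^2\le R(M+1)\,p_{d-2i-5R}.
\end{equation}

\textit{Step 2: Removing the shift by $5R$.}
Let $\rho_i=p_{d-i}/p_d$. By~\eqref{eq:inner}, $p_{d-i}\le2\|f\|\|g_{d-i}\|$. Thus, for a constant $C\ge1$,
\[
\rho_i\le CM^{3/2}\sqrt{\rho_{2i+5R}}\qquad(0\le i\le d-k).
\]
Iterate this along $i_t=5R(2^{t+1}-1)$, $t\ge0$, and stop at the first $t$ with $i_t>d-k$. Since $\rho_{i_t}\le1/p_d$,
\[
\rho_{5R}\le C^2M^3\,p_d^{-2^{-t}} .
\]
Here $2^t\ge i_t/(10R)\ge d/(40R)$ and $p_d\ge e^{-(\bar\theta+1)d}$, so the last factor is bounded by a constant. Now~\eqref{eq:gnorm} with $i=0$ gives $\|g_d\|^2=O(M^4p_d)$.
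\end{proof}

\subsection{Estimating the Tail: Main Result for a Single Queue}

Lemma~\ref{lem:encode} gives no guarantee if the tilt exceeds the unknown $\theta^*$. Algorithm~\ref{alg:search} raises the tilt slowly and stops as soon as the magnified probability becomes visible. In it, $p$ is the target probability and $\tilde p$ is its truncated version.

\begin{algorithm}
\caption{\textsc{TiltSearch}$(c,\eps)$}\label{alg:search}
\begin{algorithmic}[1]
\For{$j=\lfloor\log c\rfloor,\dots,\lfloor\bar\theta d\rfloor$}
\State Compute an estimate $z_j$ of $e^j\tilde p$ with target additive error $\eps c/100$.
\If{$z_j\ge c/4$} \Return $e^{-j}z_j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $0<c\le pe^{\theta^*d}$ and $(1-\eps/10)p\le\tilde p\le p$. Suppose $z_j$ meets its target whenever $e^jp\le c$. Then every round that is executed satisfies $e^jp\le c$, and hence $j\le\theta^*d$. The algorithm returns $p$ with relative error at most $\eps$.
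\end{lemma}

\begin{proof}
The inequality $e^jp\le c$ holds in the first round. If it holds in round $j$ and $z_j<c/4$, then $e^jp\le0.26c/0.9<c/e$, so it also holds for $j+1$. It implies $j\le\theta^*d\le\bar\theta d$, so the loop cannot finish without returning. On return, $e^jp\ge0.24c$, and the relative error is at most $\eps/24+\eps/10$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rev} and~\ref{ass:access} hold. Suppose we are given $d\ge4R$, $\eps\in(0,1)$, $\delta\in(0,1/2)$, an admissible horizon $M$, and a number $c$ with $e^{-d}\le c\le\min(1,c_d)$. There is a quantum algorithm whose output $\hat p$ satisfies
\[
\Pr\big(|\hat p-p_d|\le\eps p_d\big)\ge1-\delta
\]
and which uses
\[
\tilde O\!\left(\frac{M^6}{\eps\sqrt c}\right)
\]
queries. The notation $\tilde O$ hides powers of $\log(M/(\eps c\delta))$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:search} with $p=p_d$ and $\tilde p=\langle f,g_d\rangle$. By~\eqref{eq:inner} and Lemma~\ref{lem:search}, it suffices to implement a round with $e^jp_d\le c$.

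In such a round $j\le\theta^*d$, so Lemma~\ref{lem:encode} applies. By Lemma~\ref{lem:reflect}, the two vectors it encodes have norm at most $C_2M\sqrt c$ for a constant $C_2$. Put
\[
\gamma=\max\{1,\ 1/(4C_2M\sqrt c)\}.
\]
If $\gamma>1$, amplify each vector by $\gamma$, using Theorem~\ref{thm:tools}(a) with $\zeta=1/4$. Composing one circuit with the inverse of the other encodes the scalar
\[
\gamma^2e^j\tilde p/(C_1M)^2
\]
with $\tilde O(\gamma M^2)$ queries. We need this scalar within $\gamma^2\eps c/(100C_1^2M^2)$. Encoding errors of size $(\eps c/(2M))^{O(1)}$ are negligible at this accuracy and cost only logarithmic factors. By Theorem~\ref{thm:tools}(b), the round takes
\[
\tilde O\big(M^4/(\gamma\eps c)\big)\le\tilde O\big(M^5/(\eps\sqrt c)\big)
\]
queries. There are at most $(\bar\theta+1)d+2=O(M)$ rounds, and we divide $\delta$ equally among them.
\end{proof}

\begin{remark}
With $c=c_d$, the bound is $\tilde O(M^6e^{-\theta^*d/2}/(\eps\sqrt{p_d}))$, while QAE applied to the event $\{\max_{n\le M}S_n\ge d\}$ costs $O(M/(\eps\sqrt{p_d}))$. The size of $\mathcal X$ enters only through the register widths and the cost of a query.
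\end{remark}

\section{Tail Estimation in Networks}\label{sec:net}

Consider $K$ queues, where $K$ is fixed and constants may now depend on it. The state evolves as $q_n=F(q_{n-1},X_n)\in\mathbb Z_+^K$ from $q_0=0$. The environment is reversible, and the third query in Assumption~\ref{ass:access} returns the arrival and service values of $x$. We study the event $\Phi(q)\ge d$ in two models. Each comes with a family of increment functions $r_u$.

\paragraph{Fork--join networks.}
Job $n$ has inter-arrival time $a(X_n)$ and service times $s_i(X_n)$, all in $\{0,\dots,R\}$. Station $i$ is FIFO and can start a job once that job has left a set $\mathrm{pre}(i)\subseteq\{1,\dots,i-1\}$ of stations. The time from the arrival of job $n$ to its departure from station $i$ satisfies
\[
q_n(i)=s_i(X_n)+\max\Big\{0,\ q_{n-1}(i)-a(X_n),\ \max_{j\in\mathrm{pre}(i)}q_n(j)\Big\}.
\]
The end-to-end delay is $\Phi(q)=\max_iq(i)$. We put $r_u=s_u-a$ for $u=1,\dots,K$. Tandem queues are a special case.

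\paragraph{MaxWeight and JSQ.}
Each state $x$ specifies a nonempty set $\mathcal V(x)\subseteq\{-R,\dots,R\}^K$. The update is $q_n=(q_{n-1}+v)^+$, where $v\in\mathcal V(X_n)$ minimizes $\langle q_{n-1},v\rangle$ and ties are broken by a fixed rule. Taking $\mathcal V(x)=\{a(x)-\mu_i(x)e_i\}_{i\le K}$ gives a MaxWeight base station with fading channels. Taking $\mathcal V(x)=\{a(x)e_i-\mu(x)\}_{i\le K}$ gives slotted JSQ routing. We put $\Phi(q)=\|q\|_2$ and $r_u(x)=\min_{v\in\mathcal V(x)}\langle u,v\rangle$ for unit vectors $u\ge0$.

\medskip
In both models, let $\theta^*$ be the largest $\theta$ at which every $r_u$ has Perron root at most one, and assume $0<\theta^*\le\bar\theta$. This is the decay rate of the bottleneck. Indeed, $\Phi(q_n)$ dominates the Lindley recursion driven by any one $r_u$, so $\Pr(\Phi\ge d)e^{\theta^*d}$ is at least the corresponding prefactor of the bottleneck queue. Write $p^{(M)}=\Pr(\Phi(q_M)\ge d)$.

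\subsection{A Norm Bound for the Tilted Network}

Up to time $M$, the state stays in the box $\mathcal B=\{0,\dots,KRM\}^K$. Define a matrix on $\mathcal B\times\mathcal X$ by
\[
\bra{q',y}T_\theta\ket{q,x}=1_{q'=F(q,y)}\;e^{\theta(\Phi(q')-\Phi(q))}D(x,y).
\]
Since $F$ merges states, $T_\theta$ need not be a contraction. Its powers, however, grow slowly.

\begin{lemma}\label{lem:power}
For $0\le\theta\le\theta^*$ and $n\le M$, we have $\|T_\theta^n\|\le e^{O(G)}$. Here $G=\log M$ for fork--join networks, and $G=M^{2/3}\log M$ for MaxWeight and JSQ.
\end{lemma}

\begin{proof}
Add $r_0=0$ to the family. We will find a set $\mathcal U$ of $e^{O(G)}$ sequences $(u_1,\dots,u_n)$, each with $O(G)$ changes of value, such that every trajectory in $\mathcal B$, from any initial state, satisfies
\begin{equation}\label{eq:cover}
\Phi(q_n)-\Phi(q_0)\le O(G)+\max_{\mathcal U}\sum_{t=1}^nr_{u_t}(x_t).
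\end{equation}
This suffices, for the following reason. Let $E_u=\mathrm{diag}(e^{\theta r_u/2})$. By~\eqref{eq:cover}, each $(q',q)$ block of $T_\theta^n$ is nonnegative and entrywise at most
\[
e^{O(G)}\sum_{\mathcal U}E_{u_n}^2D\cdots E_{u_1}^2D .
\]
A run of $t$ equal indices contributes $E_u(E_uDE_u)^tE_u^{-1}$, which has norm $O(1)$ by~\eqref{eq:contract}. So each block has norm $e^{O(G)}$, and there are $M^{O(1)}$ blocks.

\textit{Fork--join networks.}
Let $\mathcal U$ consist of the nondecreasing sequences in $\{0,\dots,K\}$. There are at most $(M+1)^K$ of them. Let $m_n(i)\ge0$ be the maximum of $\sum_{t\le n}r_{u_t}(x_t)$ over those with values at most $i$. Then $m_n(i)\ge m_{n-1}(i)+r_i(x_n)$, and $m_n(i)$ is nondecreasing in $i$. Induction on $n$, and then on $i$, gives $q_n(i)\le\Phi(q_0)+iR+m_n(i)$. This proves~\eqref{eq:cover}.

\textit{MaxWeight and JSQ.}
Let $b=\lceil M^{1/3}\rceil$. If $\|q_n\|\le b^2$, use the zero sequence. Otherwise, let $t_0$ be the earliest time such that $\|q_t\|>b^2$ throughout $[t_0,n]$. Then $\|q_{t_0}\|\le\|q_0\|+b^2+O(1)$. Use the index $0$ up to time $t_0$, and divide the rest into blocks of length $b$, the last possibly shorter.

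In a block that starts from state $q$, use $u=q/\|q\|$. At every step,
\[
\|q_t\|^2\le\|q_{t-1}\|^2+2\min_{v\in\mathcal V(x_t)}\langle q_{t-1},v\rangle+O(1),
\]
and $\|q_{t-1}-q\|=O(b)$ within the block. The final state $q'$ of the block therefore satisfies $\|q'\|^2\le\|q\|^2+2\|q\|\sum_tr_u(x_t)+O(b^2)$. Consequently
\[
\|q'\|\le\frac{\|q'\|^2+\|q\|^2}{2\|q\|}\le\|q\|+\sum_tr_u(x_t)+O(1).
\]
There are $O(M^{2/3})$ blocks, and the sequence is determined by $t_0$ and one point of $\mathcal B$ per block. This proves~\eqref{eq:cover}.
\end{proof}

\subsection{Quantum Complexity}

\begin{theorem}\label{thm:net}
In either model, let $M\ge2$ be a power of two and let $\eps,c\in[e^{-M},1)$. Let $p$ be a probability with $(1-\eps/10)p\le p^{(M)}\le p$ and $c\le pe^{\theta^*d}$. Given $d,M,\eps$ and $c$, a quantum algorithm estimates $p$ to relative error $\eps$, with probability at least $2/3$, using
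\[
\frac{e^{O(\log^2M)}}{\eps c}\quad\text{(fork--join)},\qquad\qquad
\frac{e^{O(M^{2/3}\log^2M)}}{\eps c}\quad\text{(MaxWeight and JSQ)}
\]
queries.

One may always take $p=p^{(M)}$. For a fork--join network, suppose that all $K$ Perron roots are at most $e^{-\beta}$ at a common $\theta\in(0,\theta^*)$, with $0<\beta\le1$. Then one may take $p$ to be the steady-state delay tail, provided $M\ge C\beta^{-1}\log(2/(\beta\eps p))$ for a suitable constant $C$.
\end{theorem}

\begin{proof}
We implement a round of Algorithm~\ref{alg:search} with $\tilde p=p^{(M)}$ and $\theta=\max(j,0)/d\le\theta^*$.

The matrix $T_\theta$ is $D$ followed by a matrix on $\mathcal B$ that is controlled by $y$. The latter has entries $O(1)$ and is determined by one query. So $T_\theta/\Gamma$ can be encoded with $O(1)$ queries whenever $\Gamma$ is a large enough multiple of $|\mathcal B|$. By Lemma~\ref{lem:power}, we can choose such a $\Gamma=e^{O(G)}$ with $\|T_\theta^n\|\le\Gamma/4$ for all $n\le M$.

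Given an encoding of $T_\theta^n/\Gamma$, square it and amplify by $\Gamma$, using Theorem~\ref{thm:tools}(a) with $\zeta=1/4$. This encodes $T_\theta^{2n}/\Gamma$. The cost is multiplied by $O(\Gamma\log(\Gamma/\eta))$, and an encoding error $\omega$ becomes at most $2\Gamma\omega+\eta$. A choice with $\log(1/\eta)=O(M+G\log M)$ makes all errors negligible. After $\log_2M$ squarings we have encoded $T_\theta^M/\Gamma$ with $e^{O(G\log M)}$ queries.

By~\eqref{eq:path},
\[
e^{\theta d}p^{(M)}=\sum_{q\in\mathcal B:\,\Phi(q)\ge d}e^{-\theta(\Phi(q)-d)}\bra{q,\pi}T_\theta^M\ket{0,\pi}.
\]
We can thus encode this number divided by $\Gamma|\mathcal B|^{1/2}$. Theorem~\ref{thm:tools}(b) produces $z_j$ with $e^{O(G\log M)}/(\eps c)$ queries; when $j<0$ we multiply the estimate by $e^j$. Since $p^{(M)}>0$ forces $d=O(M)$, there are $O(M)$ rounds. Lemma~\ref{lem:search} gives the first claim.

For the second claim, the stationary delay is the increasing limit of the delays obtained by starting empty further and further in the past. Unroll the recursion. If the stationary delay is at least $d$ but the delay computed from the last $M$ jobs is not, then some chain of terms with value at least $d$ reaches back beyond those jobs. Its value is at most $KR+\sum_tr_{u_t}(X_t)$, where the sum runs over the last $n\ge M$ jobs and $(u_t)$ is nondecreasing in $\{1,\dots,K\}$. A Chernoff bound, with runs treated as in Lemma~\ref{lem:power}, gives
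\[
0\le p-p^{(M)}\le O(1)\sum_{n\ge M}(n+1)^Ke^{-\beta n}=O\big(\beta^{-K-1}e^{-\beta M/2}\big).
\]
This is at most $\eps p/10$ for the stated $M$.
\end{proof}

\begin{remark}
For fixed $\eps$, both bounds are $p^{-o(1)}$ when $M=O(\log1/p)$ and $c=p^{o(1)}$. For MaxWeight and JSQ we do not bound the horizon needed to approach steady state.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A \emph{row query} at $x$ returns $r(x)$ and the entire row $P(x,\cdot)$. With row queries, a classical algorithm can simulate the environment from any state, split trajectories, and compute likelihood ratios. When $\pi$ is uniform, a constant number of row queries made in superposition implements each unitary in Assumption~\ref{ass:access}. Classical and quantum algorithms can therefore be compared on the same oracle.

In our hard instances, overflow is governed by long on-periods spent in a layered graph. The decay rate depends on the number of layers. Trees attached to the graph prevent a classical algorithm from reaching the last layer. We begin with the trees.

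\subsection{Trees with Random Expiry}

Fix an integer $m\ge1$, and put $H=16m^2$ and $\nu=1-2^{-1/H}\ge1/(2H)$. Take independent Bernoulli$(\nu)$ bits indexed by $0,\dots,H-1$. Let $Z$ be the index of the first one, with $Z=\infty$ if there is none. Then $\Pr(Z=\infty)=1/2$.

In a forest of rooted trees, give each non-root vertex $v$ an independent copy $Z_v$ of $Z$. Roots have depth zero and infinite \emph{fuel}, and
\begin{equation}\label{eq:fuel}
\mathrm{fuel}(v)=\min\{\mathrm{fuel}(\mathrm{parent}(v))-1,\ Z_v\}.
\end{equation}
A vertex is \emph{live} if its fuel is positive. A player may test any child of a root or of a vertex already found to be live. A test reveals only whether the vertex is live.

\begin{lemma}\label{lem:tree}
A randomized adaptive player making at most $Q$ tests finds a live vertex of depth $H$ with probability at most $Q2^{-m}$.
\end{lemma}

\begin{proof}
For a vertex $u$ of depth $i$, with $1\le i\le t\le H$, let $\omega_t(u)$ be the bit with index $t-i$ in the definition of $Z_u$. These bits are independent. A vertex of depth $t$ with a live parent is live exactly when $\omega_t$ vanishes along its path from the root. To answer a test at depth $t$, read $\omega_t$ along this path from the top, stopping at the first one.

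At the end of the game, let $Y(i,t)$ count the vertices of depth $i$ that have a tested live descendant of depth $t$, where a vertex counts as its own descendant. Let $N(i,t)$ count the vertices $u$ of depth $i$ for which $\omega_t(u)$ was read and equals one. A bit read for the first time equals one with probability $\nu$, independently of the past. The bit $\omega_t$ of every vertex counted by $Y(i,t)$ was read. Hence
\[
\E N(i,t)\ge\nu\,\E Y(i,t).
\]

We claim that for $j<t$,
\begin{equation}\label{eq:count}
Y(j,t-1)\ge Y(j,t)+\sum_{i\le j}N(i,t).
\end{equation}
Every vertex counted by $Y(j,t)$ is also counted on the left. Each vertex $u$ counted in the sum lies above a tested vertex of depth $t$, whose parent was found live. The depth-$j$ vertex on that path is a descendant of $u$ and is counted on the left. It is not counted by $Y(j,t)$, because $\omega_t(u)=1$. Different vertices $u$ give different descendants, since reading stops at the first one and so no such $u$ lies below another. This proves~\eqref{eq:count}.

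Let $h=H/2$ and $y_t=(\E Y(j,t))_{1\le j\le h}$, and let $\Sigma$ be the partial-sum operator. We have shown that $y_{t-1}\ge(I+\nu\Sigma)y_t$ entrywise for $h<t\le H$. If the player succeeds with probability $s$, then $y_H\ge s\mathbf 1$. Keeping one term of the binomial expansion,
\[
Q\ge y_h(h)\ge s\big[(I+\nu\Sigma)^h\mathbf 1\big](h)\ge s\binom hm\nu^m\binom{h+m-1}m\ge s\Big(\frac{\nu h^2}{m^2}\Big)^m\ge s\,2^m.\qedhere
\]
\end{proof}

\subsection{A Superpolynomial Classical Lower Bound}

\begin{theorem}\label{thm:classical}
For every large $m$ there are a threshold $d=\Theta(m^4\log^3m)$ and a family of environments on a common state space with the following properties.
\begin{enumerate}
\item[(a)] The increments are $\pm1$. At each step, with probability $1/2$ each, the environment moves to a uniform state or follows a uniform edge of an undirected $5m^{13}$-regular multigraph. In particular, it is reversible and $\pi$ is uniform.
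\item[(b)] We have $\theta^*\le2$, $\beta\ge1/2$, $c_d\ge m^{-20}$ and $\log(1/p_d)=\Theta(d)$. Thus Theorem~\ref{thm:main} attains any fixed relative error with $\mathrm{polylog}(1/p_d)$ quantum row queries.
\item[(c)] Any classical algorithm that estimates $p_d$ to relative error $1/2$, with probability at least $2/3$ on every member of the family, makes more than
\[
2^m/10=\exp\big((\log1/p_d)^{1/4-o(1)}\big)
\]
row queries in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
\Delta=5m^{13},\qquad n=\lceil(H+2)\log_2\Delta\rceil=\Theta(m^2\log m),\qquad \xi=m^{-5}.
\]
Let $d$ be the least odd integer above $150n^2\log m$. Note that $d\xi\to0$.

\medskip
\textit{Step 1: Construction.}
Fix $\ell\in\{3n,4n\}$. The \emph{core} consists of layers $L_1,\dots,L_\ell$ with $|L_i|=4^{5n-i}$. Each core vertex has $\Delta/5$ upward and $4\Delta/5$ downward half-edges. Match the upward half-edges of $L_i$ uniformly with the downward half-edges of $L_{i+1}$. Keep each resulting edge independently with probability $1/2$, and otherwise cut it into two loose half-edges. The downward half-edges of $L_1$ and the upward half-edges of $L_\ell$ are also loose.

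Attach the root of a new tree to each loose half-edge. In the first $n$ layers, this root has fuel $0$. In higher layers, its fuel is an independent copy of $Z$ conditioned to be finite. A tree vertex with positive fuel has $\Delta-1$ children, whose fuels follow~\eqref{eq:fuel}. A vertex with fuel $0$ is a leaf and has $\Delta-1$ loops, each counting once toward its degree.

Call the first $n$ layers and their leaves the \emph{lower part}, and the rest the \emph{upper part}. The lower part has at most $\frac43(\Delta+1)|L_1|$ vertices. Each tree has at most $\Delta^H$ vertices, so the size of the upper part is at most
\begin{equation}\label{eq:upper}
4^{-n}\Delta^{H+2}|L_1|\le2^{-n}|L_1|.
\end{equation}
Add \emph{padding} vertices with $\Delta$ loops until the number of vertices is the power of two $N\in[2\Delta|L_1|,4\Delta|L_1|)$. Name the vertices by a uniform bijection with $\{1,\dots,N\}$.

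Let $\mathsf G$ be the adjacency matrix and $\mathsf J$ the all-ones matrix, and set
\[
P=\frac{\mathsf G}{2\Delta}+\frac{\mathsf J}{2N}.
\]
Leaves and padding vertices are \emph{off}, with $r=-1$. All other vertices are \emph{on}, with $r=1$. At most $2|L_1|\le N/\Delta$ vertices are on, so the drift is close to $-1$.

Call the outcome \emph{good} if, at every core vertex, the numbers of kept upward and downward edges are within a factor $1\pm\xi$ of their means. By a Chernoff bound, this fails with probability at most $4^{5n+1}e^{-\xi^2\Delta/30}=o(1)$. Our family consists of the good outcomes for both values of $\ell$. Property (a) is immediate.

\medskip
\textit{Step 2: The decay rate.}
Fix a good outcome, and let $P_0$ be the core block of $\mathsf G/(2\Delta)$. Up to factors $1\pm\xi$, this matrix moves one layer up with probability $1/20$ and one layer down with probability $1/5$. Let $B$ be the $\ell\times\ell$ matrix with these entries next to its zero diagonal. It is diagonally similar to one tenth of the adjacency matrix of a path. Its Perron root is
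\[
\mu_\ell=\tfrac15\cos\tfrac{\pi}{\ell+1},
\]
with eigenvector $\varphi(i)=2^i\sin(\pi i/(\ell+1))$. Viewing $\varphi$ as a positive function on the core, we have $(1-\xi)\mu_\ell\varphi\le P_0\varphi\le(1+\xi)\mu_\ell\varphi$. Hence $\|P_0\|$ is within a factor $1\pm\xi$ of $\mu_\ell$.

Let $P_1$ be the block of $P$ on the off vertices, so that $\|P_1\|\le1$. The remainder $P-P_0-P_1$ has two parts. The first comes from the tree edges and the edges attaching the trees. These form a forest of maximum degree $\Delta$, whose adjacency matrix has norm at most $2\sqrt\Delta$. The second consists of the entries of $\mathsf J/(2N)$ whose row or column is on. Each part contributes at most $\Delta^{-1/2}$ to the norm, so the remainder has norm at most $\xi$. Since $D=P$, for $0\le\theta\le2$ we obtain
\[
e^\theta\|P_0\|\le\lambda(\theta)\le\max\{e^\theta\|P_0\|,\ e^{-\theta}\}+e^2\xi .
\]
It follows that $\lambda(\log2)\le0.6$ and $\lambda(2)>1$. Thus $\beta\ge1/2$ and $\log2<\theta^*<2$. Evaluating the same bounds at $\theta^*$ gives $e^{-\theta^*}=(1+O(\xi))\mu_\ell$, and so
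\begin{equation}\label{eq:rate}
e^{-\theta^*d}=(1+o(1))\,\mu_\ell^d .
\end{equation}

\medskip
\textit{Step 3: The tail probability.}
If $X_1,\dots,X_d$ all lie in the core, then $S_d=d$. Count only the core trajectories that start and end in $L_1$. Since $d-1$ is even, every term in the spectral expansion of $(B^{d-1})_{11}$ is nonnegative. Therefore
\[
p_d\ge\frac{|L_1|}N(1-\xi)^{d-1}(B^{d-1})_{11}
\ge\frac{1-o(1)}{4\Delta}\cdot\frac{2\sin^2\frac{\pi}{\ell+1}}{\ell+1}\,\mu_\ell^{d-1}
=\Omega\Big(\frac{\mu_\ell^d}{m^{19}\log^3m}\Big).
\]
With~\eqref{eq:rate}, this gives $c_d\ge m^{-20}$. By~\eqref{eq:M}, some $M=O(d)$ is admissible for any fixed $\eps$. Applying~\eqref{eq:adm} and then~\eqref{eq:chernoff} at $\theta^*$,
\[
0.9\,p_d\le\sum_{t\le M}\Pr(S_t\ge d)=O(d)\,\mu_\ell^d .
\]
Thus $m^{-20}\mu_\ell^d\le p_d\le m^5\mu_\ell^d$ for large $m$, which proves (b).

Moreover,
\[
\log\frac{\mu_{4n}}{\mu_{3n}}=\frac{\pi^2}{2n^2}\Big(\frac19-\frac1{16}+o(1)\Big)\ge\frac1{5n^2},
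\]
so $(\mu_{4n}/\mu_{3n})^d\ge m^{30}$. Every value of $p_d$ with $\ell=4n$ is therefore at least $m^5$ times every value with $\ell=3n$. An algorithm as in (c) distinguishes the two random constructions, not conditioned on being good, with advantage at least $1/3-o(1)$.

\medskip
\textit{Step 4: What a classical algorithm sees.}
Suppose the algorithm makes $Q\le2^m/10$ queries. Each returns the on/off status of a vertex and the multiset of names of its neighbors. Give the algorithm the whole lower part and its names for free. This information has the same law for both values of $\ell$. Generate everything else only when it is needed, and make two changes.

First, if the algorithm queries a name that has not appeared before, answer that it is a padding vertex. Given the unnamed graph, such a name belongs to a uniform vertex among those not yet named. These always include at least $|L_1|$ padding vertices. By~\eqref{eq:upper}, this change affects the run with probability at most $Q2^{-n}$.

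Second, when a core vertex is queried, expose the matching partners of its half-edges and whether the edges were kept. Whenever a newly exposed partner lies in a layer above $n$, let it belong to a new vertex, none of whose half-edges has been exposed before. At most $Q(\Delta+1)$ upper vertices are ever involved, and every layer has at least $4^n$ vertices. Each exposure in the true matching thus violates this rule with probability $O(Q\Delta4^{-n})$. The change affects the run with probability $O(Q^2\Delta^24^{-n})$.

Both probabilities are $o(1)$. In the modified process, the discovered upper vertices form a forest whose roots are entered from $L_n$. Each other vertex first appears when its parent is queried, and it receives a uniform unused name. The modified processes for $\ell=3n$ and $\ell=4n$ can be coupled to agree until a vertex of $L_{3n}$ is queried.

\medskip
\textit{Step 5: Layer $3n$ is not reached.}
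Call a vertex of $L_{2n}$ in this forest a \emph{gate} if none of its proper ancestors lies in $L_{2n}$. The subtrees below different gates are disjoint. To query a vertex of $L_{3n}$, the algorithm must first query an on vertex at depth $H$ below some gate.

Since $n\ge H+2$, all core vertices within depth $H$ of a gate lie strictly between layers $n+1$ and $3n$. Give core vertices infinite fuel. Each of the $\Delta-1$ children of such a vertex is, independently, a core vertex with probability $1/2$, and otherwise a tree root whose fuel is $Z$ conditioned to be finite. This is exactly rule~\eqref{eq:fuel}. The children of tree vertices follow that rule by construction.

The subtrees below the gates are therefore, to depth $H$, independent copies of the trees in Lemma~\ref{lem:tree}, and a query there reveals only liveness and fresh random names. A player of that game can simulate the modified process. The player uses a new tree for each gate, makes at most one test per query, and generates everything else independently. By Lemma~\ref{lem:tree}, layer $3n$ is reached with probability at most $Q2^{-m}\le1/10$.

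The advantage of the algorithm is thus at most $1/10+o(1)$, which contradicts Step 3.
\end{proof}

\subsection{Limits of the Quantum Speedup}

The definitions of $\theta^*$, $c_d$ and admissibility also make sense without reversibility.

\begin{theorem}\label{thm:limits}
For every large $N$, with $d=\lceil\log N\rceil$, there are two families of environments with increments $\pm1$, $\theta^*\le1$, and an admissible horizon $M=O(\log N)$. On each, estimating $p_d$ to relative error $1/2$ with probability $2/3$ takes $\Omega(\sqrt N)$ quantum queries.
\begin{enumerate}
\item[(a)] The first family is reversible and has $c_d\ge1/N$. Hence the exponent of $c$ in Theorem~\ref{thm:main} is optimal among bounds polynomial in $M$.
\item[(b)] The second is not reversible, and has $c_d\ge1/(2d)$ and $p_d=\Theta(1/(Nd))$. Hence it requires $p_d^{-1/2}$ queries up to logarithmic factors.
\end{enumerate}
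\end{theorem}

\begin{proof}
Mark either one or ten elements of $\{1,\dots,N\}$, and let $\kappa$ be the marked fraction. Telling the two cases apart takes $\Omega(\sqrt N)$ quantum queries. This follows from the search lower bound~\cite{bbbv}, by taking one known marked element and nine copies of a search instance with at most one solution. In both families, $P$ and $\pi$ are independent of the marks, and $r=1$ exactly when the current element is marked. It suffices to show that $p_d$ differs by a factor greater than three between the two cases.

(a) Let $P=I/2+\mathsf J/(2N)$. The increments form a two-state chain that stays at $+1$ with probability $(1+\kappa)/2$ and stays at $-1$ with probability $1-\kappa/2$. Solving $\lambda(\theta)=1$ gives $e^{-\theta^*}=(1+\kappa)/(2-\kappa)$. Also $\lambda(\log\sqrt2)\to1/\sqrt2$, so $\beta$ is bounded below.

Every new maximum of $S_n$ is reached by an increment $+1$. The strong Markov property makes $p_a$ geometric for $a\ge1$, so $p_d=p_1e^{-\theta^*(d-1)}$. In steady state, $W$ steps up with probability $\kappa$, and so it also steps down with probability $\kappa$. This gives $\kappa\le p_1\le2\kappa$. Thus $c_d\ge1/N$, and the two values of $p_d$ differ by a factor of at least five. The horizon follows from~\eqref{eq:M}.

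(b) The states are pairs $(i,t)$ with $1\le i\le N$ and $1\le t\le d$. The chain moves from $(i,t)$ to $(i,t+1)$ when $t<d$, and from $(i,d)$ to $(i',1)$ with $i'$ uniform. The increments come in independent constant blocks of length $d$, and their law is invariant under time reversal. From $\kappa e^{\theta d}+(1-\kappa)e^{-\theta d}=1$ we get $e^{-\theta^*d}=\kappa/(1-\kappa)$.

If the trajectory starts at the beginning of a marked block, it reaches $d$. If it starts later in a marked block, it needs a net gain of one more block. If it starts in an unmarked block, it needs a net gain of two. A net gain of $j$ blocks has probability $(\kappa/(1-\kappa))^j$. Hence $\kappa/d\le p_d\le\kappa/d+O(\kappa^2)$. This gives $c_d\ge1/(2d)$, and the two values of $p_d$ have ratio $10+o(1)$.

Finally, $S_t>0$ requires at least $t/(2d)$ marked blocks among at most $t/d+2$. This has probability at most $4(4\kappa)^{t/(2d)}\le4e^{-t/4}$. So some $M=O(\log N)$ is admissible.
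\end{proof}

\section{Conclusions}\label{sec:conc}

For a queue in a reversible environment with coherent access, the quantum cost of estimating a tail probability is governed by the prefactor $c_d$ and the horizon. The factor $e^{-\theta^*d}$ can be removed without computing a change of measure. When the prefactor is not too small, this gives a polylogarithmic query bound that no classical algorithm can match on all such queues. Without reversibility, the quadratic gain of QAE is in general the best possible.

Several questions remain. We do not know whether the exponent $1/4$ in Theorem~\ref{thm:classical} is sharp. The separation is relative to an oracle, and it would be valuable to find one for an explicit model such as a CSMA network. For networks, it is open whether the dependence on $M$ can be made polynomial, and whether the method extends to the steady-state delay of an individual user under MaxWeight.

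\end{document}
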